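# One Estimator for Regular and Singular Density Functionals: How Far the Kernel Delta Method Extends

Claude

*Autonomous unpublished manuscript*

## Abstract

The delta method of Aït-Sahalia covers functionals whose derivative is a regular function or a combination of Dirac masses and their derivatives. The bandwidths it requires for the root-n rate in the first case exclude the optimal rate in the second. This paper determines when the conflict is intrinsic, for independent univariate data with a compactly supported density having $s$ continuous derivatives. All rates are in probability.

For Dirac masses the conflict can be removed. One randomized estimator gives the root-n limit for every bounded weight and the minimax rate for the density and its derivatives at every point.

For nonlocal singularities it cannot. Suppose that an estimator is root-n consistent for every continuous weight vanishing at infinity, and that its $L^1$ norm grows at most polynomially. Then, for a generic density and at almost every point, it estimates the density and its Hilbert transform jointly with exponent at most $1/2-1/(4s)$. This exponent is attained, and it is smaller than the minimax exponent. A corresponding bound holds for pairs of fractional derivatives. The loss disappears if the weights are restricted to a σ-compact subset of $L^2$, if only one member of the pair is wanted, or if any superpolynomial growth is allowed.

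**Keywords:** Delta Method, Plug-in Property, Generalized Functions, Lower Bound, Hilbert Transform, Harmonic Measure.

## 1. Introduction

The appeal of the delta method is that a distribution is estimated once and then substituted into any functional of interest. Aït-Sahalia [1994] develops this program for kernel estimators by letting the functional derivative be a generalized function. A bounded derivative leads to the root-n rate, and a Dirac mass leads to a slower one.

The two cases call for different estimators. With $s$ derivatives, the root-n part of his theorem requires a bandwidth $o(n^{-1/(2s)})$, whereas the best rate for a Dirac mass requires $n^{-1/(2s+1)}$. With the smaller bandwidth, the exponent for the density at a point falls from $1/2-1/(4s+2)$ to at best $1/2-1/(4s)$. Could a different estimator avoid this loss?

Earlier work suggests that it could not. The optimal plug-ins of Goldstein and Messer [1992] are undersmoothed for some functionals and not for others. Bickel and Ritov [2003], the closest predecessor of this paper, show that the minimax rate in a global norm is incompatible with uniform root-n estimation of the expectations of all bounded functions. They, and Giné and Nickl [2008], obtain positive results for smaller families of weights. Low [1995] and Derumigny and Schmidt-Hieber [2023] prove that a small bias forces a large variance. These impossibility results concern norms or moments of the error. The delta method concerns the limit in law of one functional at a time, and such a limit ignores errors of vanishing probability.

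The main contribution of this paper is a lower bound that holds in this weaker sense, along with constructions showing where it ceases to hold. On the scale of Dirac masses no loss is necessary (Theorem 1). But a Dirac mass has a conjugate of the same order, the principal value of $1/x$. An estimator of polynomial growth that serves all the regular functionals must accept the full loss on this pair, and likewise on pairs of other orders (Theorem 2). The reason is that the two errors combine into the boundary value of an analytic function. Such a function cannot be small at most points, compared with its interior values, unless it is extremely large at the others.

Section 2 gives the delta method with a single estimator. Section 3 states the lower bound, and Section 4 shows that each of its conditions is needed. Section 5 contains examples and Section 6 concludes. All proofs are collected in the Appendix.

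## 2. The Delta Method with a Single Estimator

### 2.1 Assumptions

Let $X_1,\dots,X_n$ be real random variables with common law $P$, density $f$ and empirical measure $P_n$. Write $\mathcal Fg(\xi)=\int e^{-i\xi x}g(x)\,dx$.

**Assumption A1:** The sequence is strictly stationary and β-mixing, with $\sum_j\beta_j<\infty$.

Independence will be imposed explicitly where it is used.

**Assumption A2:** The density $f$ has compact support and $s$ continuous derivatives on $\mathbb R$, where $s\ge1$ is a known integer.

**Assumption A3:** The kernel $K$ is a real, even Schwartz function, with $\mathcal FK=1$ on $[-1,1]$ and $\mathcal FK=0$ outside $[-2,2]$.

Put $K_\lambda(x)=\lambda^{-1}K(x/\lambda)$ and $\hat f_\lambda=K_\lambda*P_n$. Two bandwidths and the difference of their estimators are used throughout:
$$h=n^{-1/(2s)},\qquad b=n^{-1/(2s+1)},\qquad D=\hat f_h-\hat f_b .$$

An *estimator* $\tilde f_n$ is any measurable map into real $L^1(\mathbb R)$. It may depend on the sample and on independent auxiliary random variables, and it need not be positive.

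### 2.2 Functional Differentiation

Let $\|v\|_{(m)}=\|v\|_1+\sum_{j=0}^m\|v^{(j)}\|_2$. Consider real functionals that admit, for $v\in C^s$ with $\|v\|_{(m)}\to0$, the expansion
$$\Phi(f+v)=\Phi(f)+\int\varphi v+\sum_{i=1}^L\sum_{j=0}^kc_{ij}\,v^{(j)}(y_i)+O\big(\|v\|_{(m)}^2\big).\tag{1}$$
Here $\varphi$ is bounded and measurable, the points $y_i$ are distinct, and $k<s$. All of these may depend on $f$.

This is the type of expansion used by Aït-Sahalia [1994]. His norm is placed on the distribution function, so $m$ here corresponds to $m+1$ there. His order of unsmoothness is $q=k+2$.

### 2.3 Generalized Functions of Order $a$

Let $-1/2<a\le s-1$. Whenever $a$ is given, put $k=\lceil a\rceil$ and $p=1+a-k\in(0,1]$. The *conjugate pair of order $a$* is
$$T_1g(y)=\int_y^\infty\frac{g^{(k)}(x)}{(x-y)^p}\,dx,\qquad T_2g(y)=\int_{-\infty}^y\frac{g^{(k)}(x)}{(y-x)^p}\,dx\qquad(p<1),$$
$$T_1g(y)=\mathrm{p.v.}\int\frac{g^{(k)}(x)}{x-y}\,dx,\qquad T_2g(y)=g^{(k)}(y)\qquad(p=1).$$
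These exist everywhere under A2, and almost everywhere if $g^{(k)}\in L^1$.

Denote their real linear span by $\mathcal T_a$. By the usual Fourier transforms of these kernels, $\mathcal T_a$ consists exactly of the operators with multiplier
$$\sigma(\xi)=c\,\xi^a\quad(\xi>0),\qquad \sigma(\xi)=\bar c\,|\xi|^a\quad(\xi<0),\qquad c\in\mathbb C.\tag{2}$$
For integer $a$, the Dirac derivative occupies one of the two dimensions of $\mathcal T_a$.

An estimator is *tame at order $a$* if it takes values in $W^{k,1}(\mathbb R)$ and, for each $f$ satisfying A2, there is a finite $\alpha$ with
$$\|\tilde f_n^{(k)}\|_1=O_p(n^\alpha).$$
For $a\le0$, every estimator that is a probability density is tame.

### 2.4 The Simultaneous Delta Method

Fix a smooth probability density $\chi$ supported in $[-1,1]$. Given $\ell>0$ and $0<\eta\le1$, draw $Y_i$ uniformly from $[i\ell,(i+1)\ell)$ for $i\in\mathbb Z$, independently of each other and of the data. Define
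$$w(x)=\frac1\eta\sum_{i\in\mathbb Z}\chi\Big(\frac{x-Y_i}{\eta\ell}\Big).\tag{3}$$
This random function has mean one at every point, but for small $\eta$ it vanishes at most points. It is a smoothed form of the stratified quadrature of Haber [1966].

**Theorem 1:** Assume A1–A3. Take $\eta=1/\log n$ and $\ell=\eta h$, and put
$$\tilde f_n=\hat f_b+wD .$$
This estimator is tame at every order. If $\Phi$ satisfies (1), with either $s>2m+1$ or a zero remainder, then
$$\Phi(\tilde f_n)-\Phi(f)=(P_n-P)\varphi+\sum_{i,j}c_{ij}\big(\hat f_b^{(j)}-f^{(j)}\big)(y_i)+o_p(n^{-1/2}).\tag{4}$$
In particular:

(i) If all $c_{ij}$ vanish, then $n^{1/2}\{\Phi(\tilde f_n)-\Phi(f)\}\xrightarrow{d}N(0,V)$, where
$$V=\operatorname{Var}\varphi(X_1)+2\sum_{j\ge1}\operatorname{Cov}\big(\varphi(X_1),\varphi(X_{1+j})\big).$$

(ii) If the data are independent, then
$$n^{(s-k)/(2s+1)}\{\Phi(\tilde f_n)-\Phi(f)\}\xrightarrow{d}N\Big(0,\ \|K^{(k)}\|_2^2\sum_ic_{ik}^2f(y_i)\Big).$$

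The estimator does not depend on $\Phi$, on $m$, or on the points $y_i$. The condition $s>2m+1$ is no additional burden: the bandwidth condition for the root-n part of Aït-Sahalia's theorem can be met only if $s>2m+2$.

For dependent data, (4) transfers any available limit theorem for the ordinary kernel estimator $\hat f_b$. The limits are for fixed $f$, and nothing is asserted about mean squared errors.

## 3. Rates of Convergence: A Lower Bound

From now on the data are independent. Define
$$\rho_{\rm opt}(a)=\frac{s-a}{2s+1}=\frac12-\frac{2a+1}{4s+2},\qquad \rho_0(a)=\frac12-\frac{2a+1}{4s}.$$

For nonzero $T\in\mathcal T_a$, the first is the minimax exponent for $Tf(y)$ over balls of $C^s$; see Stone [1980] for ordinary derivatives. It is attained by $\hat f_b$. The usual two-point argument, with a bump of width $b$ and height $b^s$, shows that it cannot be improved. The second exponent is strictly smaller and is attained by $\hat f_h$.

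The only demand made on regular functionals is the following.

**Condition R:** For each $f$ satisfying A2 and each continuous $\varphi$ vanishing at infinity, $\int\varphi(\tilde f_n-f)=O_p(n^{-1/2})$.

It involves no uniformity, no moments and no limit distribution.

Let $\Theta$ be the set of densities satisfying A2 that vanish outside $[0,1]$. It is a complete separable metric space under the $C^s$ norm. A property is *generic* if it holds outside a meagre subset of $\Theta$. In particular it then holds on a dense set.

**Theorem 2:** Let the data be independent and $-1/2<a\le s-1$. Let $\tilde f_n$ be any estimator, possibly randomized, that satisfies Condition R and is tame at order $a$. Then, for generic $f\in\Theta$ and almost every $y\in(0,1)$, there is no $\rho>\rho_0(a)$ such that
$$|T_1(\tilde f_n-f)(y)|+|T_2(\tilde f_n-f)(y)|=O_p(n^{-\rho}).\tag{5}$$
The same is true with $n$ restricted to any fixed subsequence.

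The exponent is exact: $\hat f_h$ is tame, satisfies Condition R, and satisfies (5) with $\rho=\rho_0(a)$ for every $f$ and $y$.

The proof has two parts. Condition R forces the estimator to retain sampling noise, at scales close to $h$, on a nonvanishing fraction of the interval. Theorem 1 hides this noise from Dirac masses by moving it into narrow spikes. Jensen's inequality for analytic functions shows that it cannot be hidden from both members of a pair.

## 4. Sharpness of the Conditions

Theorem 2 asks for all continuous weights, both members of the pair, and polynomial growth. Relaxing any one of the three restores the minimax rate.

Say that $\tilde f_n$ *linearizes* $\varphi$ if $\int\varphi(\tilde f_n-f)=(P_n-P)\varphi+o_p(n^{-1/2})$. Say that it is *optimal for* $T\in\mathcal T_a$ if $T(\tilde f_n-f)(y)=O_p(n^{-\rho_{\rm opt}(a)})$ at every $y$. Both properties are required for every $f$ satisfying A2.

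**Theorem 3:** Let the data be independent. All orders lie in $(-1/2,s-1]$, and the estimators may be randomized.

(i) Let $\mathcal W$ be a set of bounded functions contained in a countable union of compact subsets of $L^2(\mathbb R)$. There is an estimator, tame at every order, that linearizes every $\varphi\in\mathcal W$ and is optimal for every $T\in\mathcal T_a$ and every $a$.

(ii) Fix $a$ and one operator $T\in\mathcal T_a$. There is an estimator, tame at order $a$, that linearizes every bounded measurable $\varphi$ and is optimal for $T$.

(iii) Fix $a$, and let $\log M_n/\log n\to\infty$. There is an estimator with $\|\tilde f_n^{(k)}\|_1\le M_n$ for large $n$ that linearizes every bounded measurable $\varphi$ and is optimal for all of $\mathcal T_a$.

Part (iii) and the subsequence form of Theorem 2 give an exact growth threshold.

**Corollary:** Let the data be independent, and fix $-1/2<a\le s-1$ and a sequence $M_n\ge1$. An estimator that satisfies Condition R, has $\|\tilde f_n^{(k)}\|_1=O_p(M_n)$, and is optimal for all of $\mathcal T_a$ exists if and only if $\log M_n/\log n\to\infty$.

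## 5. Examples and Applications

**Example 1: Integrated Square, Hazard Rate and Mode**

The functional $\int f^2$ satisfies (1) with $m=0$ and $\varphi=2f$. The hazard rate $f(y)/(1-\int_{-\infty}^yf)$ satisfies it with $m=1$ and $k=0$, provided the denominator is positive.

Suppose $f$ has a unique mode $y$, with $f''(y)<0$. A perturbation $v$ moves the mode by $-v'(y)/f''(y)+O(\|v'\|_\infty^2+\|v''\|_\infty^2)$, so (1) holds with $m=3$ and $k=1$.

For $s\ge8$, Theorem 1 therefore gives normal limits for all three from one curve. The rates are $n^{-1/2}$, $n^{-s/(2s+1)}$ and $n^{-(s-1)/(2s+1)}$.

**Example 2: The Stieltjes Transform**

For $a=0$, the pair determines the boundary value of $\int f(x)(x-z)^{-1}dx$. Take $s=2$, so that the minimax exponent is $2/5$. A tame estimator satisfying Condition R can attain $2/5$ for the real part, or for the imaginary part. For the complex value itself the best exponent is $3/8$.

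More generally, at any integer order in the range of Theorem 2, the Dirac derivative and any linearly independent operator of that order span $\mathcal T_a$. Hence no such operator can be added, at its optimal rate, to the functionals covered by Theorem 1.

**Example 3: Inverse Moments**

For $1/2<p<1$, the functionals $E[(X-y)^{-p}1\{X>y\}]$ and $E[(y-X)^{-p}1\{X<y\}]$ form the pair of order $p-1$. Their derivatives are locally integrable, and their minimax rate is faster than that of $f(y)$.

Yet $\rho_0(p-1)<\rho_{\rm opt}(0)$ when $p>1-1/(4s+2)$. In that range, a tame estimator that satisfies Condition R and is optimal for $f(y)$ generically estimates this pair *more slowly* than the density. Once a single estimator is required, a milder singularity need not mean a faster rate.

## 6. Conclusions

For univariate, compactly supported densities and independent data, the two halves of the kernel delta method can be obtained from one estimator, each at its best rate. This improvement depends on the local nature of Dirac masses. For conjugate pairs, the undersmoothed kernel estimator already has the best exponent among tame estimators that serve all continuous weights.

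The lower bound relies on one complex variable, and its multivariate counterpart is not settled here.

## Appendix

Constants $C$ do not depend on $n$, and $|E|$ is the Lebesgue measure of $E$. Three lemmas are needed.

**Lemma 1 (Kernel Estimators):** Assume A1–A3, and let $\lambda\in\{h,b\}$ and $0\le j\le s$.

(a) $\|(K_\lambda*f-f)^{(j)}\|_r=o(\lambda^{s-j})$ for $r=1,2,\infty$, and $\|\hat f_\lambda-f\|_{(j)}^2=O_p\big(1/(nh^{2j+1})\big)$.

(b) $\hat f_h$ linearizes every bounded measurable $\varphi$.

(c) For independent data and $T\in\mathcal T_a$, $T(\hat f_\lambda-f)(y)=O_p(\lambda^{s-a}+n^{-1/2}\lambda^{-a-1/2})$ at every $y$. This is $O_p(n^{-\rho_0(a)})$ for $\lambda=h$ and $O_p(n^{-\rho_{\rm opt}(a)})$ for $\lambda=b$.

*Proof.* (a) All moments of $K$ of positive order vanish. The bias bound follows from Taylor's formula and the continuity of translation of $f^{(s)}$ in $L^r$.

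By Viennet [1997, Theorem 2.1], A1 provides a nonnegative $B\in L^1(\mathbb R)$ such that, for all bounded $g$,
$$n\operatorname{Var}(P_ng)\le\int g^2B .$$
Integrating over translates of $K_\lambda^{(j)}$ gives $E\|K^{(j)}_\lambda*(P_n-P)\|_2^2\le C/(n\lambda^{2j+1})$. For either bandwidth, both this and $\lambda^{2(s-j)}$ are $O(1/(nh^{2j+1}))$.

Finally, $\|\hat f_\lambda-f\|_1\le C\|\hat f_\lambda-f\|_2+O(\lambda^s)$. This uses Cauchy–Schwarz within distance one of the support of $f$, and the decay of $K$ elsewhere.

(b) The bias is at most $\|\varphi\|_\infty\|K_h*f-f\|_1=o(n^{-1/2})$. Also $K_h*\varphi\to\varphi$ boundedly and almost everywhere. Hence $n\operatorname{Var}P_n(K_h*\varphi-\varphi)\le\int(K_h*\varphi-\varphi)^2B\to0$.

(c) The variance is at most $n^{-1}\|f\|_\infty\|TK_\lambda\|_2^2=Cn^{-1}\lambda^{-2a-1}$, by (2) and $2a>-1$.

The function $T(K_{1/2}-K)$ is Schwartz and all its moments vanish. Scaling and Taylor's formula give $\|T(K_{t/2}-K_t)*f\|_\infty\le Ct^{s-a}$. Sum over $t=\lambda,\lambda/2,\dots$, using $K_t*Tf\to Tf$, to bound the bias. ∎

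**Lemma 2 (Random Weight):** The function (3) has the following properties.

(a) $\|w^{(j)}\|_\infty\le C_j\eta^{-1}(\eta\ell)^{-j}$.

(b) For each $y$, $w$ vanishes on $[y-\eta\ell,y+\eta\ell]$ with probability at least $1-4\eta$.

(c) $E\big(\int g(w-1)\big)^2\le\ell\|g\|_2^2$ for real $g\in L^1\cap L^2$.

*Proof.* At most three terms of (3) are nonzero at any point, which gives (a). The expected number of $Y_i$ within $2\eta\ell$ of $y$ is $4\eta$, which gives (b).

For (c), put $\bar g(t)=\int g(t+\eta\ell x)\chi(x)\,dx$. Then $\int gw=\ell\sum_i\bar g(Y_i)$. This has mean $\int g$ and variance at most $\ell\|\bar g\|_2^2\le\ell\|g\|_2^2$. ∎

For real $g\in L^1$, $0<p\le1$ and $\operatorname{Im}z>0$, define with the principal branch
$$F_g(z)=\int g(x)(x-z)^{-p}dx.$$
If $g=v^{(k)}$, its boundary values are, almost everywhere,
$$F_g=T_1v+e^{i\pi p}\,T_2v\quad(p<1),\qquad F_g=T_1v+i\pi\,T_2v\quad(p=1).\tag{6}$$
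The first identity follows by dominated convergence, and the second is the Plemelj formula.

Let $\omega_z(dy)=\pi^{-1}\operatorname{Im}z\,|y-z|^{-2}dy$ be harmonic measure. The next lemma combines two classical tools, the Kolmogorov–Smirnov inequality and the two-constants argument. See Havin and Jöricke [1994] for this circle of ideas.

**Lemma 3 (Propagation of Smallness):** Let $r>0$ and $\omega=\omega_z\{y:|F_g(y)|>r\}$. Then
$$|F_g(z)|\le5\,r^{1-\omega}\big(\|g\|_1(\operatorname{Im}z)^{-p}\big)^{\omega}.$$

*Proof.* Let $G$ be the transform of the positive or the negative part of $g$. Unless $G\equiv0$, its argument lies in $(0,\pi)$. Thus $|G|^{1/2}\le\sqrt2\operatorname{Re}(e^{-i\pi/4}G^{1/2})$, and the right side is harmonic. After conformal transfer to the disc, $G$ therefore belongs to $H^{1/2}$, and $\int|G|^{1/2}d\omega_z\le\sqrt2|G(z)|^{1/2}$.

Put $X=\|g\|_1(\operatorname{Im}z)^{-p}$. Adding the two parts gives $F_g\in H^{1/2}$ and $\int|F_g|^{1/2}d\omega_z\le2X^{1/2}$.

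Every nonzero function $F$ in a Hardy space satisfies $\log|F(z)|\le\int\log|F|\,d\omega_z$ (Garnett [1981, Chapter II, Theorem 4.1]). Split this integral according to whether $|F_g|\le r$, and use the concavity of the logarithm on the remaining set:
$$\log|F_g(z)|\le(1-\omega)\log r+2\omega\log(2X^{1/2}/\omega).$$
Since $2\omega\log(2/\omega)\le4/e<\log5$, the lemma follows. ∎

### Proof of Theorem 1

Tameness follows from Lemma 2(a) and $\|\hat f_\lambda^{(j)}\|_1\le C\lambda^{-j}$.

We have $\tilde f_n-\hat f_h=(w-1)D$. Given the data, Lemma 2(c) bounds the second moment of $\int\varphi(w-1)D$ by
$$\eta h\|\varphi\|_\infty^2\|D\|_2^2=O_p(\eta/n).$$
By Lemma 1(b), $\tilde f_n$ therefore linearizes $\varphi$.

By Lemma 2(b), with probability at least $1-4L\eta$, $\tilde f_n$ coincides with $\hat f_b$ in a neighborhood of every $y_i$.

By Leibniz' rule and Lemmas 1(a) and 2(a), for $m\le s$,
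$$\|\tilde f_n-f\|_{(m)}^2=O_p\big((\log n)^{4m+2}\,n^{-1+(2m+1)/(2s)}\big).$$
This is $o_p(n^{-1/2})$ when $s>2m+1$. Substitution in (1) proves (4).

Part (i) is now the central limit theorem for bounded stationary sequences with summable strong mixing coefficients (Ibragimov and Linnik [1971, Theorem 18.5.4]).

For (ii), multiply (4) by $(nb^{2k+1})^{1/2}=n^{(s-k)/(2s+1)}$. The biases vanish by Lemma 1(a). The term in $\varphi$ and the terms with $j<k$ have vanishing variance. What remains is a sum of independent centered variables, each bounded by $C(nb)^{-1/2}$. Its variance tends to the stated value, since the $y_i$ are distinct and $K$ decays rapidly. Lindeberg's theorem applies. ∎

### Proof of Theorem 2

The statement about $\hat f_h$ follows from Lemma 1. The lower bound uses a Banach–Steinhaus argument to obtain local uniformity, followed by a hypercube of alternatives in the manner of Assouad [1983]. Nothing changes if $n$ runs through a subsequence.

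*Step 1: Reduction.* Write $F_n=F_g$ for $g=(\tilde f_n-f)^{(k)}$. Fix a rational $\rho>\rho_0(a)$ and an integer $l\ge3$. Put $I=[1/l,1-1/l]$ and
$$\mathcal Y_f=\{y\in I:\ P_f(|F_n(y)|>n^{-\rho})\to0\},\qquad \mathcal G=\{f\in\Theta:\ |\mathcal Y_f|>2/l\}.$$
By (6), and a countable union over $\rho$ and $l$, it suffices to prove that $\mathcal G$ is meagre. Since $\Theta$ is separable, it suffices to find, inside any nonempty open set, a nonempty open $U$ such that $\mathcal G\cap U$ is meagre.

Define
$$\kappa(x)=(x-i)^{-a-3},\qquad C_\kappa=\sup_x\sum_{j\in\mathbb Z}|\kappa(x-j)|<\infty.$$
As $\kappa$ is not constant on $(0,1)$, there is a smooth real $u$ with compact support in $(0,1)$ such that $\int u=0$ and $\theta:=\int\kappa u\ne0$.

*Step 2: Local uniformity.* Densities positive on $I$ are dense in $\Theta$. Shrink the given open set so that $c\le f\le1/c$ on $I$ for all its members, for some $c>0$.

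Let $C_0$ be the Banach space of complex continuous functions vanishing at infinity. For an integer $M$, consider the pairs $(f,\varphi)\in\Theta\times C_0$ such that, for all $n\ge M$,
$$P_f\Big(\Big|\int\varphi(\tilde f_n-f)\Big|>Mn^{-1/2}\Big)\le\frac1{200},\qquad P_f\big(\|(\tilde f_n-f)^{(k)}\|_1>n^M\big)\le\frac1{100}.$$
This set is closed. Indeed, for fixed $n$ the law of the sample is continuous in $f$ in total variation, and both statistics are continuous in $(f,\varphi)$ for each realization. By Fatou's lemma the two probabilities are lower semicontinuous.

By hypothesis, these sets cover $\Theta\times C_0$ as $M$ varies. By Baire's theorem, one of them contains the product of a ball of $C_0$ and a nonempty open subset $U$ of the given open set. Subtract the center of the ball, rescale, and enlarge $M$. Then, for all $f\in U$, $n\ge M$ and $\varphi\in C_0$ with $\|\varphi\|_\infty\le C_\kappa$,
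$$P_f\Big(\Big|\int\varphi(\tilde f_n-f)\Big|>Mn^{-1/2}\Big)\le\frac1{100},\qquad P_f\big(\|(\tilde f_n-f)^{(k)}\|_1>n^M\big)\le\frac1{100}.\tag{7}$$

Since $\rho>\rho_0(a)$, we can choose $0<\gamma<1/(2s)$ and $\omega_0>0$ such that
$$\rho':=\rho-\omega_0(\rho+M+1)>\tfrac12-\gamma\big(a+\tfrac12\big).\tag{8}$$
Let $\zeta>0$ be small. Its value is fixed in Step 6 and depends only on $c,l,M,\omega_0,\kappa$ and $u$.

Let $V\subset I$ be a finite union of intervals with rational endpoints, with $|V|\ge1/l$, and let $N$ be an integer. Define
$$\mathcal H_{V,N}=\Big\{f\in U:\ \int_VP_f(|F_n(y)|>n^{-\rho})\,dy\le\zeta\ \text{ for all }n\ge N\Big\}.$$
These sets are closed in $U$ by the same semicontinuity argument, because $T_1f(y)$ and $T_2f(y)$ are continuous on $\Theta$.

They also cover $\mathcal G\cap U$. For $f\in\mathcal G\cap U$, choose $V$ with $|V\setminus\mathcal Y_f|<\zeta$ and apply dominated convergence. It remains to show that none of them has an interior point. Suppose that $f_0$ is interior to $\mathcal H_{V,N}$.

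*Step 3: The alternatives.* Put $\delta=n^{-\gamma}$ and $\tau=\mu n^{-1/2}$, where $\mu=100Ml/|\theta|$. The indices $j$ below run over the cells $[j\delta,(j+1)\delta)$ contained in $V$. Their number $J$ satisfies $J\delta\le1$ and $J\delta\to|V|$.

Let $\kappa_j(x)=\kappa(x/\delta-j)$ and $u_j(x)=u(x/\delta-j)$. For independent uniform signs $\varepsilon_j$, put
$$u_\varepsilon=\sum_j\varepsilon_ju_j,\qquad \varphi_\varepsilon=\sum_j\varepsilon_j\kappa_j,\qquad f_\varepsilon=f_0+\tau u_\varepsilon .$$
Because $\tau\delta^{-s}\to0$, all the $f_\varepsilon$ are densities in $\mathcal H_{V,N}$ for large $n$. Draw $\varepsilon$, and then the sample from $f_\varepsilon$. All probabilities below refer to this joint experiment.

Set
$$A_j=\int\kappa_j(\tilde f_n-f_\varepsilon),\qquad B_j=\int\kappa_j(\tilde f_n-f_0).$$
The $B_j$ are observable, and $|A_j-B_j|\le C\tau\delta$.

Apply (7) to $\varphi_\varepsilon$. With probability at least $0.99$,
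$$\Big|\sum_j\varepsilon_jA_j\Big|\le Mn^{-1/2}.$$
Next, with $\theta_r=\int\kappa(x+r)u(x)\,dx$, we have $\int\varphi_\varepsilon u_\varepsilon=\delta\sum_{j,j'}\varepsilon_j\varepsilon_{j'}\theta_{j'-j}$. The diagonal equals $J\delta\theta$. The other terms together have second moment at most $2\delta^2J\sum_r|\theta_r|^2=O(\delta)$. Since $\sum\varepsilon_jB_j=\sum\varepsilon_jA_j+\tau\int\varphi_\varepsilon u_\varepsilon$, it follows that, with probability at least $0.99-o(1)$,
$$\sqrt n\,\Big|\sum_j\varepsilon_jB_j\Big|\ge\frac{\mu|\theta|}{2l}-M=49M.\tag{9}$$

Now apply (7) to $\varphi_{\varepsilon'}$, where $\varepsilon'$ is an independent copy of the signs. Given $(A_j)$, the fourth absolute moment of $\sum\varepsilon_j'A_j$ is at most $3(\sum|A_j|^2)^2$. By the Paley–Zygmund inequality, $|\sum\varepsilon'_jA_j|^2\ge\frac12\sum|A_j|^2$ with conditional probability at least $1/12$. Therefore $P(\sum|A_j|^2>2M^2/n)\le0.12$. For large $n$, with probability at least $0.88$,
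$$\Big(\sum_j|B_j|^2\Big)^{1/2}\le2Mn^{-1/2}.\tag{10}$$

*Step 4: Most coefficients are below the noise level.* Let $\mathcal E=\{y\in\mathbb R:|F_n(y)|>n^{-\rho}\}$, where $F_n$ is formed with $f=f_\varepsilon$. By (7) and Markov's inequality, with probability at least $0.98$,
$$\|(\tilde f_n-f_\varepsilon)^{(k)}\|_1\le n^M\qquad\text{and}\qquad|\mathcal E\cap V|\le100\zeta.\tag{11}$$
Work on this event.

Put $z_j=j\delta+i\delta$, and let $\omega_j$ be the supremum of $\omega_z(\mathcal E)$ over the disc $|z-z_j|\le\delta/2$. For $z$ in this disc and $x$ in cell $j$, the Poisson kernels satisfy $\omega_z\le C\omega_{x+i\delta}$, with an absolute constant. Hence
$$\delta\sum_j\omega_j\le C\int_V\omega_{x+i\delta}(\mathcal E)\,dx\le C|\mathcal E\cap V|+C\int_V\omega_{x+i\delta}(\mathbb R\setminus V)\,dx .$$
The last integral is deterministic and tends to zero.

Call $j$ *bad* if $\omega_j>\omega_0$, and *good* otherwise. For large $n$,
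$$\#\{\text{bad }j\}\le\frac{C\zeta}{\omega_0\delta}.\tag{12}$$

For a good $j$, Lemma 3 gives $|F_n|\le5n^{-\rho'}$ on the disc, since $n^M(\delta/2)^{-p}\le n^{M+1}$. Integrating by parts $k$ times gives
$$F_n''(z_j)=p(p+1)\cdots(p+k+1)\,\delta^{-a-3}A_j.$$
Cauchy's estimate yields $|A_j|\le C\delta^{a+1}n^{-\rho'}$. By (8), this is $o(\sqrt{\delta/n})$. Also $\tau\delta=o(\sqrt{\delta/n})$. Thus, with a deterministic $o(\cdot)$,
$$\max_{j\text{ good}}|B_j|=o\big(\sqrt{\delta/n}\big).\tag{13}$$

*Step 5: The data reveal little about each sign.* The $u_j$ have disjoint supports, so the likelihood factorizes over $j$. Given the sample and the auxiliary variables, the signs are therefore independent. Their conditional means are $\bar\varepsilon_j=\tanh(\Lambda_j/2)$, where
$$\Lambda_j=\sum_{t:\ X_t\text{ in cell }j}\log\frac{f_0+\tau u_j}{f_0-\tau u_j}(X_t).$$

Given $\varepsilon$, this is a sum of $n$ independent contributions. Each is bounded by $C\tau$ and is nonzero with probability at most $C\delta$. Each has mean $O(\tau^2\delta)$, because the logarithm equals $2\tau u_j/f_0+O(\tau^3)$ and $\int u_j=0$. Consequently, for large $n$,
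$$E\bar\varepsilon_j^{\,4}\le C\big\{(n\tau^2\delta)^2+n\tau^4\delta+(n\tau^2\delta)^4\big\}\le C\mu^4\delta^2,$$
where $C$ depends only on $c$ and $u$.

By Markov's inequality and the conditional Chebyshev inequality, with probability at least $0.98$,
$$\sum_j\bar\varepsilon_j^{\,4}\le C\mu^4\delta,\qquad\Big|\sum_j(\varepsilon_j-\bar\varepsilon_j)B_j\Big|\le10\Big(\sum_j|B_j|^2\Big)^{1/2}.\tag{14}$$

*Step 6: Contradiction.* The events (9), (10), (11) and (14) hold together with probability at least $0.83-o(1)$. Work on their intersection.

Hölder's inequality gives $\sum_j|\bar\varepsilon_j|\le C\mu\delta^{-1/2}$. By (13), the good cells contribute
$$\sqrt n\sum_{j\text{ good}}|\bar\varepsilon_jB_j|=o(1).$$
For the bad cells, Hölder's inequality with exponents $4,4,2$, together with (10), (12) and (14), gives
$$\sqrt n\sum_{j\text{ bad}}|\bar\varepsilon_jB_j|\le\Big(\frac{C\zeta}{\omega_0\delta}\Big)^{1/4}(C\mu^4\delta)^{1/4}\,2M=C'\mu M(\zeta/\omega_0)^{1/4}.$$
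Here $C'$ depends only on $c$ and $u$, and not on $V$, $N$ or $f_0$.

Combining these bounds with (9), (10) and (14),
$$49M\le20M+C'\mu M(\zeta/\omega_0)^{1/4}+o(1).$$
Choose $\zeta$ in Step 2 so that $C'\mu(\zeta/\omega_0)^{1/4}\le1$. The inequality is then false for large $n$. ∎

### Proof of Theorem 3

(i) Put $\varphi^\sharp=\varphi-K_{2b}*\varphi$. This tends to zero in $L^2$, uniformly on compact subsets of $L^2$. A diagonal argument gives a sequence $e_n\to0$ such that $\|\varphi^\sharp\|_2=O(e_n)$ for each $\varphi\in\mathcal W$.

Use (3) with $\eta=\max(e_n^{1/2},1/\log n)$ and $\ell=b/\eta^2$, and define
$$\tilde f_n=\hat f_b+wD-K_{2b}*(wD).$$
Tameness follows from Lemma 2(a). Two facts about $D$ will be used. For real deterministic $g\in L^2$,
$$\|ED\|_\infty\le Cb^s,\qquad \operatorname{Var}\int gD\le\frac{\|f\|_\infty}{n}\|(K_h-K_b)*g\|_2^2\le\frac Cn\|g\|_2^2.\tag{15}$$

The spectrum of $D$ lies in $1/b\le|\xi|\le2/h$, so $K_{2b}*D=0$. Hence
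$$\int\varphi(\tilde f_n-\hat f_h)=\int\varphi^\sharp(w-1)\,ED+\int\varphi^\sharp(w-1)(D-ED).$$
By Lemma 2(c), the first term has second moment at most $C\ell b^{2s}e_n^2=Ce_n^2/(n\eta^2)$. Conditioning on $w$ and using (15) gives the same bound for the second term. Both are $o_p(n^{-1/2})$, so $\varphi$ is linearized.

Now let $T\in\mathcal T_a$. The operator $g\mapsto T(g-K_{2b}*g)$ has convolution kernel $b^{-1-a}\Gamma(x/b)$, where $\mathcal F\Gamma(\xi)=\sigma(\xi)(1-\mathcal FK(2\xi))$. All sufficiently high derivatives of this multiplier are integrable. Therefore $\Gamma$ is a function away from the origin, and $|\Gamma(x)|\le C|x|^{-3}$ for $|x|\ge1$.

With probability at least $1-4\eta$, $w$ vanishes within $b/\eta$ of $y$. On that event $T(\tilde f_n-\hat f_b)(y)=\int gD$, where $g(x)=b^{-1-a}\Gamma((y-x)/b)\,w(x)$ satisfies
$$\|g\|_1\le C\eta\,b^{-a},\qquad\|g\|_2\le C\eta^{3/2}b^{-a-1/2}.$$
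By (15), applied conditionally on $w$, this integral is $o_p(n^{-\rho_{\rm opt}(a)})$. Lemma 1(c) completes the proof of (i).

(ii) and (iii). The two constructions share one computation. In (ii), we may assume $T\ne0$, and we let $Z=T$. In (iii), let $Z$ have multiplier $\xi^a1\{\xi>0\}$. By (2), every operator in $\mathcal T_a$ then acts on real functions as $2\operatorname{Re}(cZ)$. In both cases write $\sigma$ for the multiplier of $Z$.

Put $G=ZD$. It is an average of translates of the function with Fourier transform $\sigma(\xi)\{\mathcal FK(h\xi)-\mathcal FK(b\xi)\}$. This transform is smooth and supported in $1/b\le|\xi|\le2/h$. It and its first two derivatives are bounded by a power of $n$. So, for some constant $C_1\ge1$ and every sample,
$$\|G\|_1+\|G\|_2+\|G\|_\infty\le n^{C_1}.$$

Let $W(t)=1+\sum_{j\ne0}W_je^{ijt}$ be a smooth periodic function, to be chosen below. In (ii) it is real, and in (iii) it has $W_j=0$ for $j<0$. Put
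$$S=1+\sum_j|j||W_j|,\qquad R=(nS)^{C_2},\qquad C_2=\max\Big\{1,\frac{C_1+1}{a+1/2}\Big\}.$$
For large $n$, $R\ge8/h$. Draw $\nu$ uniformly from $[R,2R]$ and $t_0$ uniformly from $[0,2\pi]$, independently of each other and of the data.

For each $j$ with $W_j\neq0$, define $Q_j$ by $\mathcal FQ_j(\xi)=\mathcal FK(h\xi/2)/\sigma(\xi+j\nu)$. On the support of the numerator, $\xi+j\nu$ has the sign of $j$ and modulus comparable to $|j|R$. Two integrations by parts give, uniformly in $\nu$,
$$|Q_j(t)|\le C(|j|R)^{-a}h^{-1}(1+|t|/h)^{-2}.\tag{16}$$

Define
$$v(x)=\sum_{j\ne0}W_je^{ij(\nu x+t_0)}(Q_j*G)(x).$$
Taking Fourier transforms shows that $Zv(x)=\{W(\nu x+t_0)-1\}G(x)$.

In (ii), $v$ is real, and we set $\tilde f_n=\hat f_h+v$. In (iii), $Z\bar v=0$, and we set $\tilde f_n=\hat f_h+v+\bar v$. In both cases
$$Z\tilde f_n(y)=Z\hat f_b(y)+W(\nu y+t_0)\,G(y).\tag{17}$$

For bounded $\varphi$,
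$$\int\varphi(x)e^{ij\nu x}(Q_j*G)(x)\,dx=\int Q_j(t)\,\mathcal F[\varphi\,G(\cdot-t)](-j\nu)\,dt.$$
By Plancherel's theorem, $E_\nu|\mathcal Fg(-j\nu)|\le C(|j|R)^{-1/2}\|g\|_2$. Together with (16), this yields
$$E\Big|\int\varphi v\Big|\le C\|\varphi\|_\infty\,S\,R^{-a-1/2}n^{C_1}\le C\|\varphi\|_\infty/n .$$
By Lemma 1(b), $\tilde f_n$ linearizes every bounded measurable $\varphi$.

The $j$th term of $v$ has spectrum in $|\xi|\le3|j|R$. Bernstein's inequality, (16) and $k-a<1$ give $\|v^{(k)}\|_1\le CSRn^{C_1}$. Hence, for a constant $C_3$ not depending on $W$,
$$\|\tilde f_n^{(k)}\|_1\le(nS)^{C_3}.\tag{18}$$

It remains to choose $W$.

In (ii), take a rescaled smooth bump with mean one that vanishes outside an arc of relative length $1/\log n$. Then $S\le1+C\|W''\|_\infty$ is bounded by a power of $\log n$, so (18) gives tameness. The last term of (17) is zero with probability tending to one. Lemma 1(c) proves optimality.

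In (iii), for $\eta>0$ take a smooth real periodic function $q$ with mean zero that equals $-1$ outside an arc of relative length $\eta$. Let $q^*$ be its conjugate function, so that $q+iq^*$ has only positive frequencies. Use the outer function
$$W=\exp\{(C_1+1)(\log n)(q+iq^*)\}.$$
It has mean one and no negative frequencies. With probability at least $1-\eta$, the last term of (17) is at most $1/n$ in modulus. Moreover $S\le1+C\|W''\|_\infty\le n^{C(\eta)}$ for all $n\ge2$, with a finite $C(\eta)$.

Since $\log M_n/\log n\to\infty$, we can let $\eta=\eta_n$ tend to zero so slowly that $C_3\{1+C(\eta_n)\}\log n\le\log M_n$ for large $n$. Then (18) gives the required norm bound. Equation (17) and Lemma 1(c) give optimality for all of $\mathcal T_a$. ∎
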